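# Undecidability of relations between inefficiency constants of schemes for estimation of sensitivity indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased schemes for estimating a variance-based sensitivity index are compared through their inefficiency constants, that is, the variance times the number of function evaluations. Badowski proved several relations between these constants that hold for every model. We ask whether a general method can settle such relations, and show that none exists even for estimators quadratic in the function values.

For models with 30 arguments, no algorithm decides whether a given quadratic scheme is always at most twice as inefficient as Jansen's scheme. The factor 2 may be replaced by any rational number above 1. It is also undecidable whether a symmetrization of a scheme is always at least as efficient as the original. Both results follow from the undecidability of linear inequalities between homomorphism densities of hypergraphs with only four edges.

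We also turn every balanced linear information inequality into two quadratic schemes. If the inequality is valid, the first scheme is always better by a prescribed factor. If it is invalid, the first scheme can be worse by an arbitrarily large factor. By a recent result on information inequalities, it is thus undecidable whether two schemes satisfy a relation with any finite constant.

## Introduction

Variance-based sensitivity indices are commonly estimated by evaluating a model at random points that share some coordinates, and taking a quadratic form of the values. Many such estimators exist for each index. Badowski [4, 5] formalized them as *schemes* and compared them by the *inefficiency constant* $d_S$, which determines the Monte Carlo error for a given number of evaluations. His relations hold for all models. For example, Jansen's scheme $s2$ for the total index [13] and its symmetrization $s4$ satisfy
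$$d_{s2}\le d_{s4}\le 2d_{s2}.$$
Relations of the same shape hold for his schemes for stochastic models [4, Sections 4.4 and 4.5]. Their proofs rest on recognizing a covariance as a sum of nonnegative terms.

Other authors have searched systematically among quadratic estimators [16], proved asymptotic efficiency for a fixed design [12], or compared particular estimators analytically [3] and on test functions [17]. To our knowledge nobody has asked whether the comparison of two given schemes can always be carried out. There is reason to expect so. For a fixed number of arguments, the variances of all quadratic schemes are linear combinations of the same finitely many fourth moments.

We show that the comparison is undecidable, even when one of the two schemes is Jansen's (Theorem 8). Consequently no sound system of checkable certificates, such as sums of squares, proves all true relations. We then show that deciding whether $d_S\le Cd_{S'}$ holds for *some* finite $C$ is at least as hard as deciding linear information inequalities (Theorem 12). The recent preprint [19] proves the latter problem undecidable. Only Corollary 13 depends on that preprint.

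The closest earlier results concern graph homomorphisms. Ioannidis and Ramakrishnan [11] proved undecidability of inequalities between homomorphism counts. Hatami and Norine [10] did so for densities, and Blekherman, Raymond and Wei [6] for densities in signed kernels. There are analogues for trace polynomials [2] and symmetric functions [9], and further results on counts and densities in [19]. As far as we know, all of these use expressions of high degree in the kernel. The variance of a quadratic scheme has degree four in a single signed function, so they do not apply to it. Our main work is to reach degree four.

From [10] we borrow the idea of producing integers by the equality case of an inequality and penalizing deviations from it. The use of entropy to compare counts comes from [15, 1], and the use of type classes from [8].

Chapter 1 constructs schemes with prescribed inefficiency constants. Chapter 2 encodes Diophantine equations in them, and Chapter 3 encodes information inequalities. The results quoted from the literature are stated in Appendix A.

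## 1. Quadratic schemes and their variances

### 1.1. Schemes and inefficiency constants

We write $I_n=\{1,\dots,n\}$. A *model* of order $N$ is a pair $(f,\mu)$, where $\mu=\mu_1\times\dots\times\mu_N$ is a product probability measure and $f\in L^4(\mu)$. It is *finite* if every $\mu_i$ has finite support.

Let $\xi_{i,l}\sim\mu_i$, for $i\in I_N$ and $l\ge1$, be independent. For a *point* $j\in\mathbb N_+^N$, whose coordinates we call *labels*, put
$$g_j=f(\xi_{1,j_1},\dots,\xi_{N,j_N}).$$
An *expression* is a quadratic form with rational coefficients in finitely many $g_j$. Renaming labels injectively in each coordinate preserves its distribution. A *fresh copy* is obtained by renaming them to labels not used so far, and is independent of everything built before.

**Definition 1.** A *quadratic scheme* for an index $G$ is a pair $S=(t,A)$, where $t$ is an expression with $\mathbb Et=G(f,\mu)$ for every model, and $A$ is the set of points occurring in $t$. Its *inefficiency constant* is $d_S=|A|\operatorname{Var}t$.

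A *difference* is a variable $\Delta=g_j-g_{j'}$, where $j$ and $j'$ differ in the first label only. All differences have the same distribution. Jansen's scheme $s2$ estimates the total index $V_1^{tot}$ by $\Delta^2/2$. Thus
$$d_{s2}=u/2,\qquad\text{where } u:=\operatorname{Var}(\Delta^2).$$

Throughout, $G$ is the main or the total index with respect to the first argument. It may be the index of $f$ itself, or of the conditional expectation of $f$ when the last argument is treated as noise. In each case $G$ has a scheme of the shape $t_0=\Delta\Delta'/2$ [4, Sections 4.4 and 4.5]. Note that $t_0=0$ when $f$ does not depend on the first argument.

### 1.2. Forms

A *form* is a rational linear combination of moments $\mathbb E(g_{j^1}g_{j^2}g_{j^3}g_{j^4})$, regarded as a function of the model. Such a moment is the homomorphism density in $f$ of an $N$-partite hypergraph with four edges, possibly repeated. Variances and covariances of expressions are forms, because a product of expectations is the expectation of a product of independent copies.

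**Lemma 2.** If a form $F$ is negative on some model, then it is negative on a model in which every $\mu_i$ is uniform on some $I_n$ and $f$ has integer values.

*Proof.* Consider the random function $f_n(j)=g_j$ on $I_n^N$ with the uniform measure. A moment evaluated at $f_n$ is an average of products of four values $g_j$. The average runs over all ways of mapping the labels of its four points into $I_n$, separately in each coordinate.

If the maps are all injective, the expectation of the product is the same moment evaluated at $f$. The other cases make up a fraction at most $6N/n$, and their expectations have modulus at most $\mathbb Ef^4$ by Hölder's inequality. Hence $\mathbb EF(f_n)\to F(f)$, and some realization has $F(f_n)<0$. By continuity and homogeneity its values can be made integers. ∎

### 1.3. Schemes with prescribed inefficiency constants

Let $\mathcal V$ be the set of variances of expressions. Adding fresh copies shows that $\mathcal V$ is closed under addition. It is also closed under multiplication by a positive rational $a/b$: add $ab$ fresh copies and divide by $b$. Every element $\operatorname{Var}q$ of $\mathcal V$ is the variance of an expression with mean zero, namely $(q_1-q_2+q_3-q_4)/2$ for fresh copies $q_i$.

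**Lemma 3.** Let $F$ be a rational linear combination of moments $\mathbb E(\Delta_1\Delta_2\Delta_3\Delta_4)$ of differences. One can compute a rational $M>0$ and an expression $z$ such that $\mathbb Ez=0$ and $\operatorname{Var}z=Mu-F$ for every model.

*Proof.* Let $\mathcal B$ be the set of forms $F$ such that both $Mu+F$ and $Mu-F$ lie in $\mathcal V$ for some rational $M>0$. It is a vector space over $\mathbb Q$ containing $u$. The identity
$$Mu\pm2\operatorname{Cov}(p,q)=\operatorname{Var}(p\pm q)+(Mu-\operatorname{Var}p-\operatorname{Var}q)$$
shows that
$$\operatorname{Var}p,\ \operatorname{Var}q\in\mathcal B\quad\Longrightarrow\quad\operatorname{Cov}(p,q)\in\mathcal B.\tag{1}$$
In particular, $\mathcal B$ contains the covariance of any two squared differences.

Take four points that differ only in the first label, and let $\Delta_{ab}$ be the difference of the values at the $a$-th and $b$-th. Then
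$$2\Delta_{12}\Delta_{34}=\Delta_{14}^2+\Delta_{23}^2-\Delta_{13}^2-\Delta_{24}^2 .$$
Hence $\mathbb E(\Delta_{12}^2\Delta_{34}^2)=\operatorname{Var}(\Delta_{12}\Delta_{34})\in\mathcal B$. Subtracting $\operatorname{Cov}(\Delta_{12}^2,\Delta_{34}^2)$ gives $v:=(\mathbb E\Delta^2)^2\in\mathcal B$.

Now take any four differences, and a fresh copy $(\Delta_3',\Delta_4')$ of the pair $(\Delta_3,\Delta_4)$. Then
$$\mathbb E(\Delta_1\Delta_2\Delta_3\Delta_4)=\operatorname{Cov}(\Delta_1\Delta_2,\Delta_3\Delta_4)+\operatorname{Cov}(\Delta_1\Delta_3',\Delta_2\Delta_4'),\tag{2}$$
since the last term equals $\mathbb E(\Delta_1\Delta_2)\,\mathbb E(\Delta_3\Delta_4)$. Both of its arguments have variance $v$, so it lies in $\mathcal B$ by (1). As a special case, $(\mathbb E\Delta_1\Delta_2)^2\in\mathcal B$. Therefore
$$\operatorname{Var}(\Delta_1\Delta_2)=\operatorname{Cov}(\Delta_1^2,\Delta_2^2)+v-(\mathbb E\Delta_1\Delta_2)^2\in\mathcal B,$$
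and likewise for $\Delta_3\Delta_4$. By (1), the first covariance in (2) also lies in $\mathcal B$. Thus $F\in\mathcal B$, and every step constructs the required expressions explicitly. ∎

We call a form *separated* if it is given as in Lemma 3 and, in each of its moments, the four differences have four distinct last labels.

Let $\pi$ be an involution of the points that permutes the labels in each coordinate. Following [4], the *symmetrization* $S^\pi$ of $S=(t,A)$ is the scheme with estimator $(t+\pi t)/2$.

**Theorem 4.** Let $F$ be a separated form.

(a) For every rational $c>1$ one can compute a quadratic scheme $S$ for $V_1^{tot}$ and a rational $\lambda>0$ such that, for every model,
$$d_{s2}\le d_S=c\,d_{s2}-\lambda F.$$

(b) For either sign, one can compute a quadratic scheme $S=(t,A)$ for $G$ and an involution $\pi$ such that, for every model,
$$d_{S^\pi}=d_S\pm2|A|F.$$

*Proof.* (a) Take $M$ and $z$ from Lemma 3, and let $b$ be the number of points of $z$. With all the differences fresh, put
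$$t=\frac1{2m}\sum_{l=1}^m\Delta_l^2+\kappa z+\sum_{l=1}^4r_l\big((\Delta_l')^2-(\Delta_l'')^2\big),$$
where $\kappa$ and the $r_l$ are nonzero rationals. This estimator is unbiased and has $|A|=2m+b+16$. With $\rho=2\sum r_l^2$,
$$d_S=|A|\Big(\frac1{4m}+\kappa^2M+\rho\Big)u-|A|\kappa^2F.$$

Since $|A|/(4m)\to1/2<c/2$, we can choose $m$ large, then $\kappa$ small, and then a rational $\rho>0$ making the coefficient of $u$ equal to $c/2$. By the four-square theorem the sphere $2\sum r_l^2=\rho$ has a rational point. Its rational points are therefore dense, and one of them has no zero coordinate.

The summands of $t$ are independent, so $d_S\ge|A|u/(4m)\ge d_{s2}$.

(b) Write $F$ as a combination of covariances by (2), and give each covariance its own fresh labels. Summing, we obtain $F=\operatorname{Cov}(p,q)$ for two expressions $p,q$. They have no common point, because $F$ is separated. Subtracting from each its own fresh copy makes both means zero and preserves these properties.

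Take a fresh scheme $t_0$ for $G$. Let $I_n$ contain all labels used so far, and let $\pi$ exchange $l$ and $l+n$ for $l\in I_n$ in every coordinate. Put $t=t_0+p\pm\pi q$. Then $A\cap\pi A=\emptyset$ and
$$\operatorname{Cov}(t,\pi t)=\pm\operatorname{Cov}(p,q)\pm\operatorname{Cov}(\pi q,\pi p)=\pm2F.$$
Hence $d_{S^\pi}=2|A|\cdot\frac12(\operatorname{Var}t\pm2F)$. ∎

## 2. Diophantine equations and relations with a given constant

We represent natural numbers by ranks of projections and multiply them by taking tensor products. The rank of an approximate projection is stable under errors of a fixed size, however large the rank is. This is why a penalty of degree four suffices.

### 2.1. Approximate projections

All operators act between finite-dimensional real Hilbert spaces. We write $\|\cdot\|$ for the Hilbert–Schmidt norm, which dominates the operator norm $\|\cdot\|_{op}$.

For $\eta<1/2$, a positive semidefinite operator has *type* $(m,\eta)$ if it is within $\eta$, in operator norm, of an orthogonal projection of rank $m$. By Weyl's inequality this means that $m$ eigenvalues lie in $[1-\eta,1+\eta]$ and the others in $[0,\eta]$. Thus the operator determines $m$, and $TT^*$ and $T^*T$ have the same types.

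**Lemma 5.** If orthogonal projections satisfy $\|P+P'-P''\|_{op}\le\eta<1/2$, then $\operatorname{rank}P''=\operatorname{rank}P+\operatorname{rank}P'$.

*Proof.* Let the columns of $\Psi$ be an orthonormal basis of the range of $P$, followed by one of the range of $P'$. Then $\Psi\Psi^*=P+P'$ has norm at most $1+\eta$. The matrix $\Psi^*\Psi$ has two identity blocks on its diagonal, so its spectrum is symmetric about 1 and lies in $[1-\eta,1+\eta]$. Hence $P+P'$ has type $(\operatorname{rank}P+\operatorname{rank}P',\eta)$. It also has type $(\operatorname{rank}P'',\eta)$. ∎

### 2.2. A quartic polynomial associated with a system of equations

A *system* is a finite set of equations in unknowns $n_k\in\{0,1,2,\dots\}$. Each equation is either a *constant* $n_k=a$, with $a$ a natural number, or a *gate* $n_in_j+n_l=n_k$.

Let $x_1,\dots,x_4$ range over finite probability spaces, and let $H_i$ be the $L^2$ space of $x_i$. We identify operators with their integral kernels, which are functions of some of $x_1,\dots,x_4$.

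**Construction 1.** Given a system, introduce a scalar $e$, regarded as a kernel depending on no variable. For each unknown $n_k$ introduce kernels
$$X_k:H_2\to H_1,\qquad Y_k:H_3\to H_2,\qquad Z_k:H_1\to H_3,$$
and put
$$\Pi_k=\sum_{T\in\{X_k,Y_k,Z_k\}}\big(\|TT^*\|^2+e^2\|T\|^2\big)-6e\operatorname{tr}(X_kY_kZ_k).$$

For each gate $n_in_j+n_l=n_k$ introduce six kernels of its own:
$$U_1,U_6:H_2\to H_1,\qquad U_2:H_4\to H_3,\qquad U_3:H_2\otimes H_4\to H_1\otimes H_3,$$
$$U_4:H_3\to H_1,\qquad U_5:H_2\to H_1\otimes H_3.$$
The seven *residuals* of the gate are
$$U_1U_1^*-X_iX_i^*,\qquad U_4U_4^*-X_jX_j^*,\qquad U_6U_6^*-X_lX_l^*,\qquad U_2U_2^*-U_4^*U_4,$$
$$eU_3-U_1\otimes U_2,\qquad U_5U_5^*-U_3U_3^*,\qquad U_5^*U_5+U_6^*U_6-X_k^*X_k.$$

Let $a_{\max}\ge0$ bound all the constants, and put $\varepsilon=1/(100(1+a_{\max}))$. Define
$$Q=\sum_k\Pi_k+\sum_{\text{constants }n_k=a}\big(\|X_k\|^2-ae^2\big)^2+\sum_{\text{residuals }R}\|R\|^2-\varepsilon^2e^4.$$

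After expansion, every term of $Q$ is a rational multiple of an integral of a product of exactly four kernels.

**Theorem 6.** $Q$ is negative for some choice of finite spaces and kernels if and only if the system has a solution.

*Proof.* Suppose $(n_k)$ is a solution. Take all $H_i$ of dimension $n>\max n_k$ and identify them with $\mathbb R^n$ by orthonormal bases. Let $P_m$ project onto the first $m$ coordinates. Put $e=1$ and $X_k=Y_k=Z_k=P_{n_k}$.

For a gate, put $U_1=P_{n_i}$, $U_2=U_4=P_{n_j}$ and $U_3=U_1\otimes U_2$. Let $U_5$ be a partial isometry from the first $n_in_j$ coordinates onto the range of $U_3$. Let $U_6$ be a partial isometry from the next $n_l$ coordinates onto the range of $P_{n_l}$. The three sums in $Q$ vanish, so $Q=-\varepsilon^2$.

For the converse, Hölder's inequality for Schatten norms and the inequality of means give
$$3|\operatorname{tr}(X_kY_kZ_k)|\le\|X_k\|_3^3+\|Y_k\|_3^3+\|Z_k\|_3^3 .$$
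Hence $\Pi_k\ge\sum\sigma^2(|e|-\sigma)^2$, summed over the singular values of the three kernels. So all summands of the three sums in $Q$ are nonnegative.

Suppose $Q<0$. Then $e\ne0$, and by homogeneity we may take $e=1$. Every summand is now smaller than $\varepsilon^2$. Let $n_k$ be the number of singular values of $X_k$ above $1/2$. These are within $2\varepsilon$ of 1, and the others are at most $2\varepsilon$. Thus $X_kX_k^*$ has type $(n_k,5\varepsilon)$. We check that $(n_k)$ solves the system.

*Constants.* For $\sigma\le1/2$ we have $\sigma^2\le4\sigma^2(1-\sigma)^2$. Therefore
$$\big|\|X_k\|^2-n_k\big|\le5\varepsilon n_k+4\varepsilon^2.$$
Together with $\big|\|X_k\|^2-a\big|<\varepsilon$, this gives
$$|n_k-a|\le5\varepsilon|n_k-a|+5\varepsilon(a+1)\le0.05\,|n_k-a|+0.05.$$
Hence $n_k=a$.

*Gates.* By the first four residuals, the operators $U_1U_1^*$, $U_4U_4^*$, $U_6U_6^*$ and $U_2U_2^*$ have types
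$$(n_i,6\varepsilon),\qquad(n_j,6\varepsilon),\qquad(n_l,6\varepsilon),\qquad(n_j,7\varepsilon).$$
Since $13\varepsilon+42\varepsilon^2\le14\varepsilon$, the operator $U_1U_1^*\otimes U_2U_2^*$ has type $(n_in_j,14\varepsilon)$. In particular $\|U_1\otimes U_2\|_{op}\le1.1$.

By the fifth residual, $U_3U_3^*$ is within $2.2\varepsilon+\varepsilon^2\le3\varepsilon$ of that operator. By the sixth, $U_5U_5^*$ has type $(n_in_j,18\varepsilon)$. The seventh now yields projections of ranks $n_in_j$, $n_l$ and $n_k$ with
$$\|P+P'-P''\|_{op}\le(18+6+5+1)\varepsilon\le0.3.$$
Lemma 5 gives $n_in_j+n_l=n_k$. ∎

### 2.3. Storing the kernels in one function

A scheme evaluates a single function, whereas $Q$ involves many kernels. We store them in different ANOVA components of that function.

**Theorem 7.** For every fixed $N\ge30$, no algorithm decides whether a given separated form of order $N$ is nonnegative on all models.

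*Proof.* We reduce from Theorem 14 in Appendix A. Write an integer polynomial of degree at most 4 in 58 unknowns as $h_+-h_-$, where $h_\pm$ have nonnegative coefficients.

*The system.* A polynomial of degree at most $\delta$ in $y_1,\dots,y_\nu$ equals $y_\nu h_1+h_2$, where $h_1$ has degree at most $\delta-1$ and $h_2$ does not involve $y_\nu$. By induction and Pascal's rule, each of $h_\pm$ is computed by $m=\binom{62}{4}=557\,845$ constants and $m-1$ gates, each with a new unknown as its output. Identify the two final outputs. The resulting system is solvable if and only if $h_+=h_-$ is. It has at most $58+4m$ unknowns and $2m$ gates.

*Tags.* Group the kernels of Construction 1 other than $e$ into triples $(X_k,Y_k,Z_k)$, $(U_1,U_2,U_3)$ and $(U_4,U_5,U_6)$. There are at most $58+8m=4\,462\,818$ triples.

The one-dimensional $\mathbb F_4$-subspaces of $\mathbb F_4^{12}\cong\mathbb F_2^{24}$ partition the nonzero vectors into $(4^{12}-1)/3=5\,592\,405$ triples, each with sum zero. So we can give the kernels $\varphi$ distinct *tags* $s(\varphi)\in\mathbb F_2^{24}$ such that $s(e)=0$ and the tags in each triple sum to zero. We regard tags as subsets of $I_{24}$.

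*The form.* Name the first 29 arguments $z_0,x_1,\dots,x_4,z_1,\dots,z_{24}$, in this order. Let $E_y$ denote integration over an argument $y$. For a kernel $\varphi$, define $\varphi[f]$ by applying to $f$:

- the operator $1-E_y$ for $y=z_0$ and for $y=z_i$ with $i\in s(\varphi)$;
- the operator $E_y$ for every other argument, except the $x_i$ that are variables of $\varphi$.

For fixed $z=(z_0,\dots,z_{24})$, this is a kernel of the required kind. Let $F(f,\mu)$ be the mean over $z$ of $Q$ evaluated at the kernels $\varphi[f]$.

In each of the four factors of a term of $Q$, we may replace every $E_y$ by evaluation at a fresh sample used only in that factor. The expectation is unchanged. Because of $1-E_{z_0}$, the factor becomes a signed sum of differences. The last argument is always integrated out, so different factors get different last labels. Thus $F$ is a separated form, computable from the system.

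If the system has no solution, Theorem 6 gives $F\ge0$ on finite models. By Lemma 2, $F\ge0$ on all models.

If it has a solution, take kernels with $Q<0$. Let the $z_i$ be uniform on $\{-1,1\}$ and put
$$f=z_0\sum_\varphi\varphi(x)\prod_{i\in s(\varphi)}z_i .$$
The tags are distinct, so $\varphi[f]=z_0\,\varphi\prod_{i\in s(\varphi)}z_i$. The common sign $z_0$ does not affect $Q$. The remaining signs fix $e$ and have product 1 in each triple. They therefore preserve every $\Pi_k$ and $\|X_k\|$, and preserve every residual up to sign. Hence $F(f,\mu)=Q<0$. ∎

### 2.4. Comparison with Jansen's scheme and with symmetrizations

**Theorem 8.** Fix $N\ge30$ and a rational $c>1$. The following problems are undecidable.

(a) Given a quadratic scheme $S$ of order $N$ for $V_1^{tot}$, decide whether $d_{s2}\le d_S\le c\,d_{s2}$ for every model. This remains so if the left inequality is known to hold.

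(b) Given a quadratic scheme $S$ of order $N$ for $G$ and an involution $\pi$, decide whether $d_{S^\pi}\le d_S$ for every model. The same is true of the relation $d_S\le d_{S^\pi}$.

*Proof.* Let $F$ be a separated form. For each of these problems, Theorem 4 produces an instance whose answer is positive if and only if $F\ge0$ on all models. Apply Theorem 7. ∎

**Corollary 9.** Consider the relations in Theorem 8(a).

1. Every sound proof system whose proofs can be checked by an algorithm fails to prove some true relation.
2. There is no computable function $n(S)$ such that every false relation has a counterexample in which each $\mu_i$ has at most $n(S)$ atoms.

*Proof.* If the first claim failed, we could search in parallel for a proof and for an integer-valued counterexample as in Lemma 2. This would decide the relation. For a given number of atoms, the existence of a counterexample is a first-order statement about real numbers, and is decidable [18]. So a computable $n(S)$ would also decide the relation. ∎

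The degree in Theorem 8 is the lowest possible. The variance of an estimator linear in the $g_j$ is a linear combination of the ANOVA variances of $f$. These take arbitrary nonnegative values, so relations between such estimators are decided by comparing coefficients.

We do not know what happens for $2\le N\le29$, or for $c=1$. The schemes constructed here are large, and the theorem does not prevent comparing particular small schemes.

## 3. Information inequalities and relations with an arbitrary constant

A relation in Theorem 8 may fail by a very small margin. One could still hope to find the best constant in $d_S\le Cd_{S'}$ approximately. This chapter addresses that question.

### 3.1. A quadratic encoding of an information inequality

A *linear information inequality* has the shape
$$\sum_{J\subset I_n}c_JH(Y_J)\ge0,\qquad c_J\in\mathbb Z,\tag{3}$$
where $H$ is Shannon entropy. It is *valid* if it holds for all finitely valued random vectors $Y=(Y_1,\dots,Y_n)$. It is *balanced* if $\sum_{J\ni j}c_J=0$ for every $j$.

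Fix a balanced inequality. Since $H(Y_\emptyset)=0$, we may choose $c_\emptyset$ so that $\sum_Jc_J=0$. List each $J$ exactly $|c_J|$ times, together with the sign of $c_J$. This gives pairs $(J_i,\eta_i)$ for $i\in I_m$, with $\eta_i=\pm1$. Adding cancelling pairs, we assume $m\ge3$. The index $i+1$ is understood cyclically in $I_m$.

**Construction 2.** Let $x=(x_1,\dots,x_n)$ have a product distribution $\mu$ with finite support. Introduce real functions $a_i,b_i$ of $x$ for $i\in I_m$. When $\eta_i=1$, also introduce functions $\gamma_i,\delta_i$ of $x$ and functions $\alpha_i,\beta_i$ of $x_{J_i}$ alone. Let $x^{(i)}$ be obtained from $x$ by resampling the coordinates outside $J_i$. Put
$$p=a_1b_1,\qquad q_i=\begin{cases}\alpha_i\beta_i&\text{if }\eta_i=1,\\ a_i(x)\,b_{i+1}(x^{(i)})&\text{if }\eta_i=-1.\end{cases}$$
The *residuals* are $a_ib_i-p$ for $i\ge2$ and, when $\eta_i=1$,
$$\alpha_i\gamma_i-p,\qquad\beta_i\delta_i-p,\qquad\gamma_i\delta_i-b_ia_{i+1}.$$
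Define
$$R=\sum_{i=1}^m\mathbb Eq_i^2+\sum_{\text{residuals }r}\mathbb Er^2.$$

**Lemma 10.** If (3) is valid, then $\mathbb Ep^2\le1312\,R$ for all $\mu$ and all choices of the functions.

*Proof.* Let $B$ be the set of $x$ where $p\ne0$, every residual satisfies $|r|\le|p|/2$, and $|q_i|\le|p|/4$ whenever $\eta_i=1$. Then $\mathbb E(p^2\mathbf 1_{B^c})\le16R$. It remains to bound $P=\mathbb E(p^2\mathbf 1_B)$, which we may assume positive.

On $B$, each of $|a_ib_i|$, $|\alpha_i\gamma_i|$ and $|\beta_i\delta_i|$ lies between $|p|/2$ and $3|p|/2$. In particular none of the functions vanishes there. If $\eta_i=1$, then on $B$
$$|\gamma_i\delta_i|\ge\frac{p^2}{4|q_i|}\ge|p|,\qquad\text{so}\qquad|b_ia_{i+1}|\ge\frac{|\gamma_i\delta_i|}2\ge\frac{p^2}{8|q_i|}.$$
Since $|a_ib_{i+1}|\,|b_ia_{i+1}|\le9p^2/4$, we obtain
$$|a_ib_{i+1}|\le18|q_i|\quad\text{on }B.\tag{4}$$

Let $\nu$ have density $p^2\mathbf 1_B/P$ with respect to $\mu$. Let $D(J)$ be the relative entropy of the marginal $\nu_J$ with respect to $\mu_J$, and put
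$$T=D(I_n)=\mathbb E_\nu\log p^2-\log P.$$
We claim that for every $i$
$$\log\mathbb Eq_i^2\ \ge\ \mathbb E_\nu\log(a_ib_{i+1})^2-T+\eta_i\big(T-D(J_i)\big)-\log324.\tag{5}$$
We use the following consequence of Jensen's inequality: $\log\mathbb E_{\mu'}h\ge\mathbb E_{\nu'}\log h-D(\nu'\|\mu')$ for $h\ge0$.

For $\eta_i=1$, apply it to $h=q_i^2$ and the marginals on $J_i$, and then use (4).

For $\eta_i=-1$, let $\mu'$ be the law of $(x,x^{(i)})$. Let $\nu'$ be the law of two samples from $\nu$ that share their $J_i$-coordinates and are conditionally independent given them. Then $D(\nu'\|\mu')=2T-D(J_i)$, and
$$\mathbb E_{\nu'}\log q_i^2=\mathbb E_\nu\log a_i^2+\mathbb E_\nu\log b_{i+1}^2.$$
This proves (5).

For $Y\sim\nu$ we have $D(J)=-H(Y_J)-\sum_{j\in J}\mathbb E\log\mu_j(Y_j)$. Balance and $\sum c_J=0$ give
$$\sum_i\eta_i\big(T-D(J_i)\big)=\sum_Jc_JH(Y_J)\ge0.$$
Moreover $\prod_i(a_ib_{i+1})^2=\prod_i(a_ib_i)^2\ge(p^2/4)^m$ on $B$. Averaging (5) over $i$ therefore yields
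$$\log R\ge\mathbb E_\nu\log p^2-T-\log1296=\log(P/1296).$$
Hence $\mathbb Ep^2\le(1296+16)R$. ∎

**Lemma 11.** If (3) is invalid, then $\mu$ and the functions can be chosen so that all residuals vanish identically and $R/\mathbb Ep^2$ is positive and arbitrarily small.

*Proof.* Take $Y$ violating (3). By continuity we may assume that its probabilities are rational. Let $\ell$ be a multiple of their denominators. Let $\mu_j$ be uniform on sequences of length $\ell$ over the alphabet of $Y_j$. Let $W$ be the set of $x$ whose joint empirical distribution is exactly the law of $Y$.

The projection $W_J$ consists of the sequences with the empirical distribution of $Y_J$. By Stirling's formula, $\log|W_J|=\ell H(Y_J)+o(\ell)$. Permutations of the $\ell$ positions act transitively on $W$, so all fibres of $W\to W_J$ have equal size. Put $w=\mu(W)$ and $w_J=\mu_J(W_J)$.

For positive numbers $\theta_i$ define
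$$a_i=\theta_i\mathbf 1_W,\qquad b_i=\gamma_i=\theta_i^{-1}\mathbf 1_W,\qquad\delta_i=\theta_{i+1}\mathbf 1_W,$$
$$\alpha_i=\theta_i\mathbf 1_{W_{J_i}},\qquad\beta_i=\theta_{i+1}^{-1}\mathbf 1_{W_{J_i}}.$$
All residuals vanish, and
$$\mathbb Ep^2=w,\qquad\mathbb Eq_i^2=w\,(\theta_i/\theta_{i+1})^2\,(w_{J_i}/w)^{\eta_i}.$$
The ratios $\theta_i/\theta_{i+1}$ can be any positive numbers with product 1. Choose them so that all $\mathbb Eq_i^2$ are equal. Their common value is then $w\rho^{1/m}$, where
$$\rho=\prod_i(w_{J_i}/w)^{\eta_i}=\prod_J|W_J|^{c_J}=\exp\Big(\ell\sum_Jc_JH(Y_J)+o(\ell)\Big).$$
The second equality uses balance and $\sum c_J=0$. Thus $R/\mathbb Ep^2=m\rho^{1/m}\to0$ as $\ell\to\infty$. ∎

### 3.2. The associated schemes

We must again store many functions in one. The method of Section 2.3 is unsuitable, because replacing integrals by samples would add variance that hides the small quantity $R$. We use mixed differences instead. They recover each function exactly up to a random multiplier, and we arrange that both terms of every residual get the same multiplier.

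**Theorem 12.** From a balanced linear information inequality and a positive integer $K$, one can compute $N$ and two quadratic schemes $S,S'$ of order $N$ for $G$ with the following properties.

(a) If the inequality is valid, then $Kd_S\le d_{S'}$ for every model.

(b) If it is invalid, then $d_S/d_{S'}\to\infty$ along a sequence of finite models with $d_{S'}>0$.

*Proof.* Give the symbols of Construction 2 tags $s(\varphi)\subset I_{2m}$ as follows:
$$s(a_i)=\{i\},\qquad s(\alpha_i)=\{i,m+i\},\qquad s(\delta_i)=\{i+1,m+i\}.$$
The tags of $b_i$, $\gamma_i$ and $\beta_i$ are the complements of these three sets, respectively. All tags are distinct, since $m\ge3$. In every residual $\varphi\psi-\varphi'\psi'$ we have
$$\mathbf 1_{s(\varphi)}+\mathbf 1_{s(\psi)}=\mathbf 1_{s(\varphi')}+\mathbf 1_{s(\psi')}.\tag{6}$$
Indeed, for $\gamma_i\delta_i-b_ia_{i+1}$ both sides equal $1-\mathbf 1_{\{i\}}+\mathbf 1_{\{i+1\}}$. For the other residuals both sides equal 1.

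Let $N=1+n+4m$. After the first argument come $x_1,\dots,x_n$, and then $z_k^+,z_k^-$ for $k\in I_{2m}$. Put
$$Z(\varphi)=\{z_k^+:k\in s(\varphi)\}\cup\{z_k^-:k\notin s(\varphi)\}.$$
These sets are distinct and of equal size, so none contains another.

Define $\hat\varphi(x)$ as the mixed difference of $f$ between the samples with labels 1 and 2 in all arguments from $Z(\varphi)$. The other $z$-arguments and the first argument are held at their samples with label 3. For $\varphi=\alpha_i$ or $\beta_i$, the $x_j$ with $j\notin J_i$ are also held at label 3. We use label 1 for $x$, and label 2 for the resampled coordinates of $x^{(i)}$. Substituting $\hat\varphi$ for $\varphi$ turns $p$, the $q_i$ and the residuals $r$ into expressions $\hat p,\hat q_i,\hat r$.

These expressions have mean zero for every model. Each is a combination of products $\hat\varphi\hat\psi$ of distinct symbols. Exchanging samples 1 and 2 of an argument in $Z(\varphi)\setminus Z(\psi)$ changes the sign of such a product and preserves its distribution.

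Let $t_0,t_0',t_0''$ be copies of the scheme $\Delta\Delta'/2$ for $G$. Define $S=(t,A)$ and $S'=(t',A')$ by
$$t=t_0+\hat p,\qquad t'=t_0+\kappa\Big(t_0'-t_0''+\sum_i\hat q_i+\sum_r\hat r\Big).$$
Here every summand is a fresh copy, and $\kappa$ is an integer with $\kappa^2\ge1312K|A|$. Both schemes are unbiased. With $\hat R=\sum\mathbb E\hat q_i^2+\sum\mathbb E\hat r^2$,
$$\operatorname{Var}t=\operatorname{Var}t_0+\mathbb E\hat p^2,\qquad\operatorname{Var}t'=(1+2\kappa^2)\operatorname{Var}t_0+\kappa^2\hat R.$$

(a) For a finite model, condition on all samples except those of $x_1,\dots,x_n$ with labels 1 and 2. Apply Lemma 10 to the functions $\hat\varphi$ and take expectations. This gives $\mathbb E\hat p^2\le1312\hat R$. By Lemma 2 the inequality holds for all models. Hence
$$d_{S'}\ge\operatorname{Var}t'\ge\frac{\kappa^2}{1312}\operatorname{Var}t\ge Kd_S.$$

(b) Take the functions from Lemma 11. Let the first argument and the $z$-arguments be uniform on $\{-1,1\}$, and put
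$$f=\sum_\varphi\varphi(x)\prod_{z\in Z(\varphi)}z .$$
The mixed difference belonging to $\varphi$ annihilates every other summand. Thus
$$\hat\varphi=\varphi(x)\prod_{z\in Z(\varphi)}\big(z^{(1)}-z^{(2)}\big),$$
where $z^{(1)},z^{(2)}$ are the two samples of $z$.

By (6), both terms of a residual acquire the same multiplier, so every $\hat r$ vanishes. The multipliers of $p$ and the $q_i$ are independent of the $x$-samples. Their second moments are positive and do not depend on the functions chosen. Finally $t_0=0$, because $f$ does not depend on the first argument. Hence $d_{S'}>0$, and $d_S/d_{S'}$ is at least a fixed positive multiple of $\mathbb Ep^2/R$. By Lemma 11 this is unbounded. ∎

The models in (b) have $G=0$, but this is inessential. Adding a small multiple of the first argument to $f$ makes $G$ positive and changes the ratio arbitrarily little.

**Corollary 13.** For every fixed $K$, no algorithm distinguishes pairs of quadratic schemes for $G$ with $Kd_S\le d_{S'}$ on all models from pairs with $\sup d_S/d_{S'}=\infty$. In particular, it is undecidable whether $d_S\le Cd_{S'}$ holds for some finite $C$.

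*Proof.* By Theorem 12, such an algorithm would decide balanced information inequalities. By Theorem 15 it would decide all linear information inequalities, contradicting Theorem 16. ∎

In Corollary 13 the order $N$ is part of the input. We do not know whether it can be fixed.

## Appendix A. Results quoted from the literature

**Theorem 14** (Jones [14], refining the Davis–Putnam–Robinson–Matiyasevich theorem). No algorithm decides whether an integer polynomial of degree at most 4 in 58 unknowns has a zero in natural numbers.

The particular values 4 and 58 affect only the bound 30 in Theorems 7 and 8.

**Theorem 15** (Chan [7]). For an inequality (3), put $r_j=\sum_{J\ni j}c_J$. The inequality is valid if and only if all $r_j\ge0$ and the balanced inequality
$$\sum_Jc_JH(Y_J)-\sum_jr_jH(Y_j\mid Y_{I_n\setminus\{j\}})\ge0$$
is valid.

**Theorem 16** ([19]). No algorithm decides, given $n$ and the integers $c_J$, whether (3) is valid.
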